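# Clone MCMC as a Change of Sign: A Short Proof of the Stationary Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone MCMC approximately samples a Gaussian distribution $\mathcal N(\mu,\Sigma)$ using a splitting $\Sigma^{-1}=M-N$ with $M$ symmetric positive definite. Bărbos, Caron, Giovannelli and Doucet identified its stationary distribution when $M^{-1}N$ has spectral radius less than one. We give a short, self-contained proof of their theorem under the same assumptions. We exhibit independent Gaussian vectors $U$ and $V$, with $V$ centred, such that one step of the sampler turns $U-V$ into $U+V$. These two vectors have the same law, which is therefore stationary. The proof uses no conditioning, block inversion, matrix series or Lyapunov equation, and it shows that the covariance bias is exactly $(M+N)^{-1}$.

## 1 Introduction

Gibbs sampling of a high-dimensional Gaussian is hard to parallelize, because each coordinate update waits for the previous one. Hogwild samplers [2] and clone MCMC [1] update all coordinates at once, at the price of an incorrect stationary covariance; see [3] for a survey. The main theorem of Bărbos et al. [1, Theorem 1] computes this covariance for clone MCMC, provided the associated linear solver converges.

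The proof in [1] computes the conditionals and marginals of a Gaussian distribution in twice the dimension, and takes convergence from Fox and Parker [4]. The shortest derivation we know of in the literature is to specialize a result of Norton and Fox [5, Corollary 2.2], which sums a matrix series for the limiting covariance of an autoregressive process.

In this note, we build the current state and the noise together from two independent Gaussian vectors, so that the update only changes the sign of one of them. Stationarity then follows from the symmetry of a centred Gaussian. The theorem is that of [1], and our contribution is the argument.

Section 2 recalls the sampler. Section 3 contains the proof, together with the convergence condition for the diagonal splitting used in practice. Section 4 explains where the construction comes from, and Section 5 compares it with earlier proofs.

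## 2 Background on matrix splitting and clone MCMC

The target is $\pi=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ positive definite. Write $J=\Sigma^{-1}$ and $h=J\mu$. A splitting $J=M-N$ with $M$ invertible defines the solver $x\mapsto M^{-1}(Nx+h)$ for the system $J\mu=h$. This solver converges from every starting point exactly when the spectral radius $\rho(M^{-1}N)$ is less than one.

Fox and Parker [4] showed that a convergent solver becomes an asymptotically exact sampler when $h$ is replaced by noise with law $\mathcal N(h,M^{\mathsf T}+N)$. When $M$ is diagonal, however, this noise can be as hard to simulate as $\pi$. Clone MCMC uses the transition

$$
X^{(i+1)}=M^{-1}\big(NX^{(i)}+Z^{(i+1)}\big),\qquad Z^{(i+1)}\sim\mathcal N(h,2M), \tag{1}
$$

where the $Z^{(i)}$ are independent of each other and of $X^{(0)}$.

As in [1], $M$ is any symmetric positive semi-definite matrix for which (1) is defined. It is thus invertible, hence positive definite, and $N=M-J$ is symmetric. We do not assume that $M$ is diagonal or commutes with $J$. Throughout, we pair $J$ with a second symmetric matrix:

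$$
J=M-N,\qquad K=M+N.
$$

## 3 The stationary distribution

**Theorem 1** (Bărbos et al. [1]). *Let $J=M-N$ with $J$ and $M$ symmetric positive definite, and suppose that $\rho(M^{-1}N)<1$. Then $\mathcal N(\mu,\widetilde\Sigma)$ is stationary for the chain (1), where*

$$
\widetilde\Sigma=\Sigma+K^{-1}=2\,(I+M^{-1}N)^{-1}\Sigma=\big(I-\tfrac12M^{-1}\Sigma^{-1}\big)^{-1}\Sigma. \tag{2}
$$

*The chain converges in distribution to this law from every initial distribution, so there is no other stationary law.*

*Proof.* The symmetric matrix $M+tN=M(I+tM^{-1}N)$ is invertible for $0\le t\le1$. Its smallest eigenvalue is continuous in $t$ and positive at $t=0$, so $K$ is positive definite.

Take independent $U\sim\mathcal N(\mu,J^{-1})$ and $V\sim\mathcal N(0,K^{-1})$, and set

$$
X=U-V,\qquad Z=JU+KV.
$$

Then $Z\sim\mathcal N(h,J+K)=\mathcal N(h,2M)$. It is independent of $X$, since the two are jointly Gaussian and $\operatorname{Cov}(Z,X)=JJ^{-1}-KK^{-1}=0$. Hence $Z$ is a valid noise for a step of (1) from $X$. As $N+J=K-N=M$, that step leads to

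$$
M^{-1}(NX+Z)=U+V.
$$

Both $U-V$ and $U+V$ have law $\mathcal N(\mu,J^{-1}+K^{-1})$, so this law is stationary. The other two expressions in (2) follow from

$$
J^{-1}+K^{-1}=K^{-1}(K+J)J^{-1}=2(M^{-1}K)^{-1}\Sigma,\qquad M^{-1}K=I+M^{-1}N=2I-M^{-1}J.
$$

Finally, drive an arbitrary copy $X^{(i)}$ and a stationary copy $\bar X^{(i)}$ of the chain with the same noise. Their difference $(M^{-1}N)^i(X^{(0)}-\bar X^{(0)})$ tends to zero almost surely, so $X^{(i)}$ converges in distribution to the stationary law. □

The last step is the standard common-noise coupling; see for example [6].

The splitting used in [1] is

$$
M=D+2\eta I,\qquad N=2\eta I-L-L^{\mathsf T},\qquad \eta\ge0, \tag{3}
$$

where $D$ and $L$ are the diagonal and strictly lower triangular parts of $J$. Whenever Theorem 1 applies, (2) gives the covariance bias as

$$
\widetilde\Sigma-\Sigma=(4\eta I+D-L-L^{\mathsf T})^{-1}.
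$$

The matrix $K$ also decides when the theorem applies. The criterion below is classical: its sufficiency is the symmetric case of the Householder–John theorem (see [7, Theorem 4.12]). We include it because it yields the second theorem of [1] as well.

**Theorem 2.** *Let $J=M-N$ with $J$ and $M$ symmetric positive definite. Then $\rho(M^{-1}N)<1$ if and only if $K$ is positive definite. For the splitting (3), this means $4\eta>\lambda_{\max}(L+L^{\mathsf T}-D)$, which holds for every $\eta\ge0$ if $J$ is strictly diagonally dominant.*

*Proof.* Necessity was shown in the first paragraph of the proof of Theorem 1. Conversely, let $K$ be positive definite and let $Nw=\lambda Mw$ with $0\ne w\in\mathbb C^d$. Then

$$
1-\lambda=\frac{w^*Jw}{w^*Mw}>0,\qquad 1+\lambda=\frac{w^*Kw}{w^*Mw}>0,
$$

so $\lambda\in(-1,1)$.

Under (3), $K=4\eta I+D-L-L^{\mathsf T}$, which gives the condition on $\eta$. This matrix has diagonal entries $J_{kk}+4\eta>0$ and off-diagonal entries $-J_{kl}$. If $J$ is strictly diagonally dominant, then so is $K$, and Gershgorin's theorem shows that $K$ is positive definite. □

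The argument for [1, Theorem 2] explicitly excludes only eigenvalues $\lambda\ge1$. The second inequality above covers the remaining case $\lambda\le-1$.

## 4 Sum and difference of the clones

We now explain the choice of $U$ and $V$. Transition (1) can be rearranged as

$$
Z^{(i+1)}=J\,\frac{X^{(i+1)}+X^{(i)}}2+K\,\frac{X^{(i+1)}-X^{(i)}}2.
$$

This suggests taking the midpoint $U$ and the half-increment $V$ of a step as the basic variables. Giving them the precisions $J$ and $K$ does two things at once: the noise gets the covariance $J+K=2M$, and its correlation with the starting point $U-V$ cancels.

The resulting pair $(U-V,U+V)$ has the law of the two clones in [1, Equation (4)], and the idea of studying this pair is due to those authors. Indeed, with $\mu=0$, $y_1=u-v$ and $y_2=u+v$, their quadratic form separates:

$$
\tfrac14\big(y_1^{\mathsf T}My_1-2y_1^{\mathsf T}Ny_2+y_2^{\mathsf T}My_2\big)=\tfrac12u^{\mathsf T}Ju+\tfrac12v^{\mathsf T}Kv.
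$$

Passing to sums and differences is a familiar way to decouple such a form. The step that shortens the proof is to write the *noise* in these variables too, because the transition can then be checked without computing any conditional law.

The construction describes a whole stationary step, which gives the following at no extra cost.

**Corollary 3.** *Under the assumptions of Theorem 1, the stationary chain is reversible. Its midpoint $\frac12(X^{(i+1)}+X^{(i)})$ and half-increment $\frac12(X^{(i+1)}-X^{(i)})$ are independent, with laws $\pi$ and $\mathcal N(0,K^{-1})$. From any initial distribution, the midpoint converges in distribution to $\pi$.*

*Proof.* At stationarity, $(X^{(i)},X^{(i+1)})$ has the law of $(U-V,U+V)$. The midpoint and half-increment of this pair are $U$ and $V$. Exchanging its two entries replaces $V$ by $-V$, which preserves the joint law. The last claim follows from the coupling in the proof of Theorem 1. □

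Exactness of the midpoint is known in another setting. After the change of variable $x\mapsto M^{1/2}x$, transition (1) is an unadjusted Langevin step, and its midpoints follow the scheme of Leimkuhler and Matthews [8]. That scheme has no stationary bias for Gaussian targets at stable step sizes; see Vilmart [9, Remark 4.1]. Neither result is used above.

The proof also applies to the Hogwild sampler with blocks of size one, which has $M=D$ and noise $\mathcal N(h,M)$. If $\rho(M^{-1}N)<1$, halving the covariances of $U$ and $V$ gives the stationary covariance $(I+M^{-1}N)^{-1}\Sigma$ found in [2].

## 5 Comparison with earlier proofs

Write $A=M^{-1}N$. We know of three earlier routes to Theorem 1.

- **Joint distribution [1].** One writes down a $2d\times2d$ precision matrix and obtains its conditionals and marginals by block inversion. The mean is found from a fixed-point equation, and convergence is quoted from [4]. Positive definiteness of the block matrix, which is equivalent to that of $K$, is left implicit.

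- **Series [5, Corollary 2.2].** The limiting covariance is $2\sum_{k\ge0}A^kM^{-1}(A^{\mathsf T})^k$. The relation $M^{-1}A^{\mathsf T}=AM^{-1}$ turns this into the Neumann series $2\sum_{k\ge0}A^{2k}M^{-1}=2(I-A^2)^{-1}M^{-1}$, which factors to give (2). This calculation is short. A complete proof must also unroll the recursion, identify the limiting mean, pass to the limit in the laws, and show that the limit is stationary. In [5], the limit law is taken from the work of Fox and Parker.

- **Lyapunov equation.** One can instead check that $\widetilde\Sigma=A\widetilde\Sigma A^{\mathsf T}+2M^{-1}$, in the manner of the Hogwild analysis in [2]. This again requires moving $A^{\mathsf T}$ past another matrix. One must also show that the candidate is a covariance matrix, and check the mean.

The proof in Section 3 establishes stationarity without a conditional law, a series, a limit of distributions or a commutation relation, and it never propagates a covariance through $A$. The mean and covariance come out together, as those of a sum of independent vectors. The algebra needed for stationarity consists of $J+K=2M$, $N+J=K-N=M$ and $JJ^{-1}=KK^{-1}$. The one preliminary, which the series route avoids, is the two-sentence check that $K$ is positive definite.

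## References

[1] A.-C. Bărbos, F. Caron, J.-F. Giovannelli and A. Doucet. Clone MCMC: Parallel high-dimensional Gaussian Gibbs sampling. *Advances in Neural Information Processing Systems 30*, 2017.

[2] M. J. Johnson, J. Saunderson and A. S. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. *Advances in Neural Information Processing Systems 26*, 2013.

[3] M. Vono, N. Dobigeon and P. Chainais. High-dimensional Gaussian sampling: A review and a unifying approach based on a stochastic proximal point algorithm. *SIAM Review*, 64, 2022. arXiv:2010.01510.

[4] C. Fox and A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 23, 2017. arXiv:1505.03512.

[5] R. A. Norton and C. Fox. Efficiency and computability of MCMC with Langevin, Hamiltonian, and other matrix-splitting proposals. arXiv:1501.03150, 2015.

[6] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41, 1999.

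[7] H. Fawzi. Numerical Analysis, Lecture 16. Mathematical Tripos Part II lecture notes, University of Cambridge, 2021.

[8] B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress*, 2013.

[9] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM Journal on Scientific Computing*, 37, 2015. arXiv:1411.3134.
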